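# Stability of Round-Robin Observer Networks with Given Gains is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how accurately a network of observers with Round-Robin interconnections can be analysed once its gains are given. Deciding exponential stability is shown to be PSPACE-complete for a scalar plant, uniform polling, and three fixed pairs of gains with positive coupling. Time linear in the least common multiple of the in-degrees suffices, up to a polynomial factor, and this exponent is optimal under the Strong Exponential Time Hypothesis. On acyclic graphs with $N$ nodes, the $H_\infty$ consensus level is coNP-hard to approximate within $2^{N^{1-\varepsilon}}$, and renumbering the nodes can change it exponentially.

## 1 Introduction

Round-Robin polling allows each node of a sensor network to listen to one neighbour at a time. Ugrinovskii and Fridman [1, 2], building on the time-delay approach of [3], showed that observers with constant gains can achieve $H_\infty$ consensus under this protocol. Their conditions are Linear Matrix Inequalities (LMIs) of size polynomial in the number of nodes $N$. They are only sufficient, and their potential conservatism is noted in [2].

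With uniform polling the error dynamics are linear, deterministic and periodic, so one might expect sharper functionals and integral inequalities to remove this conservatism. Exact conditions are indeed known for some observer networks in which all neighbours are sampled together [4]. Our objective is to show that Round-Robin polling is different. Each node follows its own short cycle, and the network repeats itself only after $T_{\mathcal G}$ polls, where $T_{\mathcal G}$ is the least common multiple of the in-degrees. The observers can use this exponentially long cycle to compute.

Our main result is that stability of such a network is PSPACE-complete (Theorem 1). It holds for every scalar plant $\dot x=ax+w$ with $a\ge0$ and every polling period. Only three pairs of gains are used, all coupling gains are positive, and each observer is stable on its own. Three further results concern the same class of networks.

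- Stability is decidable in time $T_{\mathcal G}\,\mathrm{poly}(N)$. Under the Strong Exponential Time Hypothesis (SETH), it is not decidable in time $T_{\mathcal G}^{1-\varepsilon}\mathrm{poly}(N)$ (Theorem 2).
- On acyclic graphs, where stability is automatic, it is coNP-hard to distinguish a consensus level below $2^{N^\varepsilon}$ from one above $2^{N^{1-\varepsilon}}$ (Theorem 3).
- Without any complexity assumption, every condition that ignores the polling order, as the LMIs of [1, 2] do, loses a factor $2^{\Omega(N)}$ on some networks of bounded in-degree (Theorem 4).

These results concern the verification of given gains, which is the subject of [1, Theorem 1]. We do not claim that finding some suitable gains is hard.

The closest lower bounds we know in control concern the joint spectral radius [5] and consensus under arbitrary switching [6]. Their difficulty comes from quantifying over all switching sequences, whereas here there is one known sequence.

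The logical part of our reduction adapts known ideas. These are prime cycles [7], evaluation of PSPACE computations by clock-driven products [8], linear register programs [9], and conversion of residues to binary digits [10]. Göller and Lohrey [11] combined such ideas for one-counter processes. The new part is their exact realization within the protocol of [1], where a node has one constant gain for all its neighbours, holds every sample for a full cycle, and feeds back its own outdated estimates.

Section 2 sets up the problem. Section 3 contains the construction and the theorems, and Section 4 gives concluding remarks.

**Notation.** Sequences $x[k]$ vanish for $k<0$ unless initial data are specified. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm or the induced norm, and $\|\cdot\|_2$ is the $L_2$ norm. The unit delay is $q$, and $S_p(q)=1+q+\dots+q^{p-1}$. The even subsequence of $x$ is $\bar x[m]=x[2m]$, and $Q$ is the unit delay in $m$. A *test* of period $\ell$ is an $\ell$-periodic function $\chi:\mathbf Z\to\{0,1\}$. It acts on sequences by pointwise multiplication.

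## 2 The problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be a weakly connected directed graph on $\{1,\dots,N\}$, with edge set $\mathcal E$ and no self-loops. Node $i$ receives information from its $p_i$ neighbours $j_i^0<\dots<j_i^{p_i-1}$. At time $t_k=kh$ it polls the neighbour $j_i(k)=j_i^{(-k)\bmod p_i}$. This is the order generated by the shift permutation of [1]. The least common multiple of the nonzero $p_i$ is denoted $T_{\mathcal G}$.

### 2.2 Analysis of $H_\infty$ consensus

Fix $a\ge0$ and $h>0$. The plant and measurements are
$$\dot x=ax+w,\qquad y_i=x+v_i .$$
For $t\in[t_k,t_{k+1})$, the errors of the observers of [1], with $H_i=1$, satisfy
$$\dot e_i=(a-L_i)e_i+w-L_iv_i+K_i\sum_{\nu=0}^{p_i-1}\bigl(u_i[k-\nu]-e_i[k-\nu]\bigr). \tag{1}$$
Here $e_i[k]=e_i(t_k)$, and $u_i[k]=e_{j_i(k)}[k]$ is the polled signal. Put
$$J=\frac1N\sum_{(j,i)\in\mathcal E}\|e_j-e_i\|_2^2,\qquad \|\xi\|_2^2=\sum_i\bigl(\|w\|_2^2+\|v_i\|_2^2\bigr).$$

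Two properties are required in [1]. The unperturbed system (1) must be exponentially stable, which we call *stable* for short. Also, for some $P>0$, the bound $J\le\gamma^2(Px_0^2+\|\xi\|_2^2/N)$ must hold when $e_i(t)=x_0$ for $t\le0$. Define the *consensus level* $\gamma_*$ by
$$\gamma_*^2=\sup_{\xi\ne0,\ x_0=0}\frac{NJ}{\|\xi\|_2^2}.$$
The required bound fails for $\gamma<\gamma_*$. For a stable network it holds for every $\gamma>\gamma_*$ with $P$ large enough.

Integrating (1) gives
$$e_i[k+1]=\rho_ie_i[k]+\kappa_i\sum_{\nu=0}^{p_i-1}\bigl(u_i[k-\nu]-e_i[k-\nu]\bigr)+\eta_i[k], \tag{2}$$
where $\rho_i=e^{(a-L_i)h}$, $\kappa_i=K_i\int_0^h e^{(a-L_i)t}dt$, and $\eta_i$ is the contribution of the disturbances. Every pair $(\rho_i,\kappa_i)$ of positive numbers comes from a unique pair of gains, and then $K_i>0$.

**Definition 1.** A network is *standard* if each node is one of the following:

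- an *amplifier*, with $\rho_i=\kappa_i=2$ and $p_i=1$;
- a *relay*, with $\rho_i=\kappa_i=1$ and $p_i=1$;
- a *mixer*, with $\rho_i=\kappa_i=1/4$ and any $p_i$.

A mixer with $p_i=0$ is called a *source*.

For example, if $a=1$ and $h=\ln2$, the three pairs $(L_i,K_i)$ are $(0,2)$, $(1,1/\ln 2)$ and $(3,2/3)$. An instance of our problems consists only of a graph and the types of its nodes.

## 3 The main results

We first show that standard networks can perform exact linear operations controlled by the residues of the clock. We then use these operations to evaluate Boolean formulas. Unless stated otherwise, initial states and disturbances are zero.

By (2), an amplifier, a relay and a mixer of in-degree one act as $2q$, $q$ and $q/4$. A mixer of in-degree $p\ge1$ satisfies
$$D_p(q)e=\tfrac q4S_p(q)u+q\eta,\qquad D_p(q)=1+\tfrac14(q^2+\dots+q^p), \tag{3}$$
with $D_1=1$. A *block* is an acyclic standard network with external input sequences, which are read only by nodes of in-degree one. Its outputs are the sample sequences of designated nodes.

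**Lemma 1.** *Every node is stable on its own, and every block is stable. In a block with $s$ nodes, each sequence $e_i$ has norm at most $\Gamma=(3s^3)^s$ times the largest norm of an input or of a sequence $\eta_j$.*

*Proof.* We have
$$(1-q)D_p(q)=(1-q/2)^2-q^{p+1}/4 .$$
If $|q|\le1$ and $q\neq1$, then $|1-q/2|>1/2$. Also $D_p(1)>0$. Hence $D_p$ has no zeros in the closed unit disc, and the mixer (3) is stable. The remaining nodes are clearly stable, and so is any acyclic interconnection of them.

For $q=e^{\mathrm i\theta}$ we have $|1-q/2|^2=\frac14+\frac12|1-q|^2$. So $|D_p(q)|\ge|1-q|/2\ge1/(2p)$ when $\pi/(2p)\le|\theta|\le\pi$. For smaller $|\theta|$, $\operatorname{Re}D_p(q)\ge1$. Thus $\|D_p^{-1}\|\le2p$.

Since $\|u\|\le\sqrt p\max_j\|e_j\|$, the norm at each node is at most $3s^3$ times the largest norm of its neighbours and its disturbance. Induction along the graph completes the proof. ∎

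In all constructions below, the neighbours of a mixer with $p\ge2$ are relays that feed no other node. We can therefore prescribe all polling orders independently by numbering these relays. In each block, zero signals are supplied by one source $o$.

**Lemma 2.** *There are blocks of fixed size whose outputs have the even subsequences*
$$Q\bar x,\quad 2Q\bar x,\quad \tfrac12Q\bar x,\quad Q^3(1+Q/4)^{-1}\bar x,\quad Q^{12}(\bar x+\bar y).$$
*The entire output of the last block, called the adder, depends on $x,y$ only through $\bar x,\bar y$.*

*For each test $\chi$ of period $\ell$, there is also a block with $O(\ell^2)$ nodes producing $Q^{\delta}S_\ell(Q)\chi\bar x$. Its size and $\delta$ depend only on $\ell$. Up to numbering, the block depends only on $\ell$ and the number of ones in a period of $\chi$.*

*Proof.* The first three blocks are chains of two nodes.

Next, take a mixer of in-degree two that polls $q^2x$ at even times and $q^3y$ at odd times. By (3), $(1+Q/4)\bar e=\frac14Q^2(\bar x+\bar y)$. After two amplifiers we obtain
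$$Q^3(1+Q/4)^{-1}(\bar x+\bar y). \tag{4}$$
Only even samples of $x$ and $y$ reach the mixer. Taking $y=0$ gives the fourth block.

A binary tree of blocks (4), of depth four, applies $Q^{12}(1+Q/4)^{-4}$ to the sum of its 16 inputs. Now
$$(1+Q/4)^4=1+Q+\frac{Q^2}4+\frac{Q^2}8+\frac{Q^3}{16}+\frac{Q^4}{256},$$
and each of these six monomials is produced by a chain of even length. Feed six leaves with these monomials applied to $x$, six with them applied to $y$, and four with zero. This is the adder.

Finally, take a mixer of in-degree $2\ell$. Each of its neighbours is the end of a separate chain of two relays. The chain polled at times $k\equiv2m\pmod{2\ell}$ starts at $x$ if $\chi(m-1)=1$. All other chains start at $o$. Then $\bar u=Q\chi\bar x$, and $u$ vanishes at odd times. Since $S_{2\ell}(q)=(1+q)S_\ell(q^2)$, equation (3) gives
$$\overline{qD_{2\ell}(q)e}=\tfrac14Q^2S_\ell(Q)\chi\bar x .$$
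The signal $qD_{2\ell}(q)e$ is the sum of $qe$ and $q^{j+1}e/4$, $2\le j\le2\ell$. Produce these terms by chains and sum them with adders, using relays to equalize delays. Two amplifiers remove the factor $1/4$. ∎

Since the coupling gains are positive, we handle subtraction by the familiar device of representing a signal as a difference of two signals.

A *diagram* $\mathcal O$ is an acyclic interconnection of the operations
$$Q,\quad 2,\quad \tfrac12,\quad -1,\quad (1+Q/4)^{-1},\quad S_\ell(Q)\chi,\quad\text{and addition}.$$
Its size is the number of operations plus the sum of the periods $\ell$. Let $|\mathcal O|$ be the diagram in which every operation $-1$ is replaced by $+1$. For a pair of vector sequences $X^+,X^-$, write
$$X^{\rm dif}=\bar X^+-\bar X^-,\qquad X^{\rm sum}=\bar X^++\bar X^-.$$

**Lemma 3.** *For each diagram $\mathcal O$ there is an integer $\delta_0$, polynomial in its size and independent of the values of its tests, with the following property. For every $\delta\ge\delta_0$ one can construct, in time polynomial in the size and $\delta$, a block with inputs $X^\pm$ and outputs $Y^\pm$ such that*
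$$Y^{\rm dif}=Q^\delta\mathcal OX^{\rm dif},\qquad Y^{\rm sum}=Q^\delta|\mathcal O|X^{\rm sum}.$$
*The entire sequences $Y^\pm$ depend on the inputs only through $\bar X^\pm$.*

*Proof.* Replace every wire by two wires. Implement $-1$ by exchanging them. Implement each other operation by one block from Lemma 2 for each of the two signs.

Before an addition, equalize the accumulated delays with relays. If a test follows an accumulated delay $\delta'$, replace $\chi(m)$ by $\chi(m-\delta')$. Pass every input first through an adder whose second input is a new source, which we call the *port* of that input. This gives the last assertion. Finally, pad all outputs to the delay $\delta$. The graph is weakly connected, since $o$ feeds every adder. ∎

Two obstacles remain. Each test is followed by the hold $S_\ell$, and the sum of the two wires may be amplified more than their difference. The next lemma removes both.

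Put $\Lambda=162$, and call a sequence *framed* if it is supported on multiples of $\Lambda$. Let $\chi_{\rm odd}$ be the indicator of the odd integers, and define the diagram
$$\Theta=I-S_2(Q)\chi_{\rm odd}.$$

**Lemma 4.**

*(a) If $\chi$ has odd period $\ell$ and $x$ is supported on even integers, then $\Theta S_\ell(Q)\chi x=\chi x$.*

*(b) There is a diagram $\mathcal F$ such that $(\mathcal Fx)[m]=x[m]-x[m-1]$ if $\Lambda$ divides $m$, and $(\mathcal Fx)[m]=0$ otherwise.*

*(c) There are a diagram $\mathcal R$ and a constant $c\ge2$ such that $\mathcal Rx=cQ^\Lambda x$ for all framed $x$, while $\bigl\||\mathcal R|\bigr\|\le1/2$.*

*Proof.* The value $(\Theta x)[m]$ is $x[m]-x[m-1]$ for even $m$, and zero for odd $m$.

(a) Let $y=\chi x$. For even $m$ we have $(\Theta S_\ell y)[m]=y[m]-y[m-\ell]=y[m]$, because $m-\ell$ is odd. For odd $m$ both sides vanish.

(b) Let $\chi_0$ be the indicator of the multiples of 81. By (a), we can take $\mathcal F=\Theta S_{81}(Q)\chi_0\Theta$. Since $\bigl\||\Theta|\bigr\|\le3$, we have $\bigl\||\mathcal F|\bigr\|\le729$.

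(c) The diagram
$$G=(1+Q^3/64)(1+Q/4)^{-1}=1-Q/4+Q^2/16$$
uses no operation $-1$. Let $W=((1-Q)G)^{50}$, so that $|W|=((1+Q)G)^{50}$. The coefficients of $(1+Q)G$ are $1,\frac34,-\frac3{16},\frac1{16}$. Their absolute values sum to 2, so $\bigl\||W|\bigr\|\le2^{50}$.

The polynomial $(1-Q)W=\sum_{j=0}^{151}\omega_jQ^j$ has the value $2^{51}(21/16)^{50}$ at $Q=-1$. Since $(21/16)^{10}>15$, some $j$ satisfies
$$|\omega_j|>2^{51}\cdot15^5/152>2^{62}.$$
Set
$$\mathcal R=\operatorname{sign}(\omega_j)\,2^{-61}\mathcal FQ^{\Lambda-j}W .$$
The sequence $\mathcal FQ^{\Lambda-j}Wx$ is the restriction of $Q^{\Lambda-j}(1-Q)Wx$ to multiples of $\Lambda$. For framed $x$ it equals $\omega_jQ^\Lambda x$, because $151<\Lambda$. Thus $c=2^{-61}|\omega_j|>2$. Also $\bigl\||\mathcal R|\bigr\|\le729\cdot2^{-11}<1/2$. ∎

Let $\ell_1,\dots,\ell_r\ge5$ be distinct primes with product $T$. A *circuit* is a memoryless acyclic interconnection of additions, sign changes, and multiplications by $\chi(\mu)$, where each $\chi$ is a test of some period $\ell_j$. A circuit with $d$ inputs and $d$ outputs computes a $d\times d$ matrix $M(\mu)$, which is $T$-periodic in the integer $\mu$. Its size is defined as for diagrams.

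**Lemma 5.** *Given a circuit and an integer $\beta$, one can construct in polynomial time a block as in Lemma 3, a number $c_1\ge2$, and a multiple $\Delta$ of $\Lambda$ coprime to $T$, such that*
$$Y^{\rm dif}[m+\Delta]=c_1M(\mu(m))\,(\mathcal FX^{\rm dif})[m],\qquad \|Y^{\rm sum}\|\le\tfrac12\|X^{\rm sum}\|. \tag{5}$$
*Here $\mu(m)=\Delta^{-1}m+\beta\pmod T$. All nonzero in-degrees divide $324T$. The number $\Delta$ does not depend on $\beta$. Up to numbering, the block does not depend on $\beta$, and depends on each test only through its period and its number of ones.*

*Proof.* Apply $\mathcal F$ to each input. Follow it by the circuit, with each multiplication by $\chi(\mu)$ replaced by $\Theta S_{\ell_j}(Q)\chi(\mu(\cdot))$. The wires of the circuit carry framed sequences. By Lemma 4(a), the resulting diagram $\mathcal O_0$ maps $x$ to $M(\mu(\cdot))\mathcal Fx$.

Each operation multiplies the largest norm on a wire by at most $\max(2,\ell)$. Hence $\bigl\||\mathcal O_0|\bigr\|\le2^{g-1}$, where $g$ is the size of $\mathcal O_0$ plus $d+1$. Append $g$ copies of $\mathcal R$ to each output. The new diagram $\mathcal O$ acts as $c^gQ^{g\Lambda}\mathcal O_0$, and $\bigl\||\mathcal O|\bigr\|\le1/2$.

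Let $\Delta$ be the least number of the form $2^j\Lambda$, $j\ge0$, that is at least $g\Lambda+\delta_0$. Neither $g$ nor $\delta_0$ depends on the values of the tests, so $\Delta$ is fixed before $\mu(\cdot)$ is needed. Apply Lemma 3 with $\delta=\Delta-g\Lambda$, and put $c_1=c^g$.

The in-degrees are among $0,1,2,4,162$ and $2\ell_j$. Composition with $\mu(\cdot)$ and time shifts only permute the residues of a test, which gives the last assertion. ∎

Two observations connect the samples with the criterion $J$. Below, $C$ and $C_0$ denote positive constants that depend only on $a$ and $h$ and may change from line to line.

First, a source has $L_i=a+h^{-1}\ln4\neq0$. For any $k_0\ge1$, a disturbance $v_i$ of fixed energy can therefore produce $\eta_i[k_0-1]=1$, $\eta_i[k_0]=-1/4$, and $\eta_i=0$ otherwise. The samples of the source then form a unit pulse at $k_0$. Through the ports, such pulses can be added to the inputs of a block.

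Second, suppose that $x_0=0$, $w=0$, and $v_o=v_i=0$ for a source $o$ and a node $i$. Then
$$N^2J\ge\|e_i\|_2^2\ge C_0\sum_ke_i[k]^2. \tag{6}$$
The first inequality follows from $e_o\equiv0$ and the Cauchy–Schwarz inequality along an undirected path from $o$ to $i$. The second holds because, on each polling interval, $e_i$ lies in the two-dimensional space of solutions of $\dot e=(a-L_i)e+\text{const}$.

**Lemma 6.** *Connect the outputs of the block of Lemma 5, with $\beta=0$, to its inputs. Let $\Phi=M(T-1)\cdots M(0)$. If $\Phi$ is nilpotent, the resulting standard network is stable. If $\Phi$ has the eigenvalue 1, the network is unstable and $\gamma_*=\infty$.*

*Proof.* Let $\Phi$ be nilpotent, and take any initial state. The signal $X^\pm=Y^\pm$ is the zero-state response of the block to $X^\pm$ plus its free response. The latter decays exponentially by Lemma 1. By causality, the inequality in (5) also holds on finite horizons, so $X^{\rm sum}\in\ell_2$.

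By (5), $X^{\rm dif}[m]\to0$ along the integers not divisible by $\Lambda$. Along multiples of $\Lambda$ we therefore have
$$X^{\rm dif}[m+\Delta]=c_1M(\mu(m))X^{\rm dif}[m]+\epsilon[m],\qquad\epsilon[m]\to0 .$$
Since $\mu(m+\Delta)=\mu(m)+1$, any product of $(d+1)T$ successive matrices in this recursion contains the factor $\Phi^d=0$. Hence $X^{\rm dif}\to0$, and so $\bar X^\pm\to0$.

The block is stable, and its outputs depend only on even input samples. Thus the entire sequences $X^\pm$ tend to zero, and then so does the state of every node. A finite-dimensional periodic linear system whose solutions all tend to zero is exponentially stable. By (1), the decay extends to the times between polls.

Now let $\Phi z=z$ with $z\ne0$ real. Starting from the zero state, use the ports to add a pulse $z$ to $\bar X^+$ at $m_0=T\Delta$. The difference signal is framed, so $\mathcal F$ acts on it as the identity. By (5),
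$$X^{\rm dif}[m_0+jT\Delta]=c_1^{jT}z,\qquad j\ge1 .$$
This grows after the disturbance has ended, and (6) gives $J=\infty$. ∎

**Lemma 7.** *Let a scalar circuit take values in $\{0,1\}$, and let its block from Lemma 5 have $s$ nodes. Connect $B$ such blocks in series, with $\beta=0,-1,\dots,1-B$, and feed the first from one additional source. The network is acyclic and has $N=Bs+1$ nodes. If $M\equiv0$, then $\gamma_*\le\sqrt N\,2^{O(s\log s)}$. Otherwise $\gamma_*\ge C_02^B/\sqrt N$.*

*Proof.* Suppose $M(\mu_0)=1$ with $1\le\mu_0\le T$. Inject a unit pulse into $\bar X^+$ of the first block at $m=\mu_0\Delta$. By the choice of $\beta$, every block receives the difference pulse when its counter equals $\mu_0$. The final pulse has height at least $2^B$, and (6) gives the lower bound.

Suppose $M\equiv0$, and let $\hat\eta=\max_i\|\eta_i\|\le C\|\xi\|_2$. By (5), Lemma 1 and superposition, each block satisfies
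$$\|Y^{\rm dif}\|\le2\Gamma\hat\eta,\qquad\|Y^{\rm sum}\|\le\tfrac12\|X^{\rm sum}\|+2\Gamma\hat\eta .$$
By induction, $\|X^{\rm sum}\|\le4\Gamma\hat\eta$ and $\|\bar X^\pm\|\le3\Gamma\hat\eta$ at every block.

Odd input samples do not affect the outputs, so Lemma 1 gives $\|Y^\pm\|\le3\Gamma^2\hat\eta$. A second application gives $\|e_i\|\le3\Gamma^3\hat\eta$ at all nodes. The coupling sum in (1) then has $\ell_2$ norm at most $6s^2\Gamma^3\hat\eta$. Integrating (1) over each polling interval yields $\|e_i\|_2\le Cs^2\Gamma^3\|\xi\|_2$. There are at most $Ns$ edges, so $\gamma_*^2\le CNs^5\Gamma^6$. ∎

It remains to program the circuits. If scalar circuits compute $\{0,1\}$-valued functions $f$ and $f'$, then subtraction gives $1-f$ and series connection gives $ff'$. Hence a Boolean formula in such functions has a circuit of polynomial size. So does a conditional assignment $y\leftarrow fy'+(1-f)y$.

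For $n\ge1$, let $\ell_1,\dots,\ell_r$ be the first primes from 5 on, with $r$ minimal subject to $T\ge2^{n+1}$. Then $r\le n+1$, the primes are polynomial in $n$, and $T\le2^n\mathrm{poly}(n)$. The next lemma uses the truncated fractions familiar from Chinese remainder conversion; see [10].

**Lemma 8.** *There is a nondecreasing surjection $\sigma:\{0,\dots,T-1\}\to\{0,\dots,2^n-1\}$ whose binary digits $\sigma_1(\mu),\dots,\sigma_n(\mu)$, most significant first and extended periodically, have scalar circuits constructible in time $\mathrm{poly}(n)$.*

*Proof.* Let $\alpha_j$ be the inverse of $T/\ell_j$ modulo $\ell_j$. Then $\sum_j\alpha_j\mu/\ell_j\equiv\mu/T\pmod1$. Take the least $\lambda$ with $2^\lambda\ge rT$. Let $b_j(\mu)$ be the fractional part of $\alpha_j\mu/\ell_j$, rounded down to $\lambda$ binary places, and let $\theta(\mu)$ be the fractional part of $\sum_jb_j(\mu)$. Then
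$$\theta(0)=0,\qquad \frac{\mu-1}T<\theta(\mu)\le\frac\mu T\quad(1\le\mu<T).$$
So $\theta$ increases in steps smaller than $2/T\le2^{-n}$, and $\theta(T-1)>1-2^{-n}$. Thus $\sigma=\lfloor2^n\theta\rfloor$ is nondecreasing and onto.

Each binary digit of $b_j$ is a test of period $\ell_j$. Add the $b_j$ column by column, starting with the least significant. The running count in a column, including the carry, is less than $2r$. Represent it by wires $y_0,\dots,y_{2r-1}$. The wire indexed by the count carries the circuit input, and the others carry zero.

Adding a digit $\chi$ is the simultaneous update $y_i\leftarrow(1-\chi)y_i+\chi y_{i-1}$. Passing to the next column is $y_i\leftarrow y_{2i}+y_{2i+1}$. Wires with indices out of range are zero. At the end of a column, the sum of the odd-indexed wires is the input multiplied by the corresponding digit of $\theta$. This takes $O(\lambda r^2)$ operations. ∎

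We can now prove the main result.

**Theorem 1.** *For every fixed $a\ge0$ and $h>0$, deciding whether a standard network is stable is PSPACE-complete. It is PSPACE-hard even to distinguish stable networks from unstable networks with $\gamma_*=\infty$.*

*Proof.* *Hardness.* Deciding the truth of
$$\exists\sigma_1\forall\sigma_2\cdots\exists\sigma_{n-1}\forall\sigma_n\ \varphi(\sigma), \tag{7}$$
for a Boolean formula $\varphi$, is PSPACE-complete [7]. For binary words $\pi$ of length $n$ put $V(\pi)=\varphi(\pi)$. For shorter words put $V(\pi)=1-V(\pi0)V(\pi1)$. Two levels of this recursion form a disjunction of conjunctions, so $V(\emptyset)$ is the truth value of (7).

For a word $\sigma$ of length $n$, let $E(\sigma)$ be the linear map on $(y,z_0,\dots,z_{n-1})$ defined by three steps.

1. For each $j<n$ with $\sigma_{j+1}=\dots=\sigma_n=0$, set $z_j\leftarrow y$.
2. Set $y\leftarrow\varphi(\sigma)y$.
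3. For $j=n-1,\dots,0$ in this order, if $\sigma_{j+1}=\dots=\sigma_n=1$, set $y\leftarrow z_j-y$.

Apply these maps for all words in lexicographic order. For a prefix $\pi$ of length $j$, consider the run over the words that extend $\pi$. Leave out the assignments with index less than $j$, which can be placed before and after this run.

We claim that the run multiplies $y$ by $V(\pi)$ and leaves $z_0,\dots,z_{j-1}$ unchanged. For $j=n$ this is step 2. For $j<n$, the run saves $y$ in $z_j$, performs the runs of $\pi0$ and $\pi1$, and replaces $y$ by $z_j-y$. The claim follows by downward induction.

The first map overwrites every $z_j$. So the product $E(2^n-1)\cdots E(0)$ vanishes outside its first column, and its upper left entry is $V(\emptyset)$. It is nilpotent if (7) is false, and has the eigenvalue 1 if (7) is true.

Take $\sigma(\mu)$ from Lemma 8. Let $f(\mu)=1$ if $\sigma_n(\mu)\ne\sigma_n(\mu-1)$, and $f(\mu)=0$ otherwise. Then $f$ marks exactly the first occurrence of each value of $\sigma$, including $\mu=0$. The matrix
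$$M(\mu)=f(\mu)E(\sigma(\mu))+(1-f(\mu))I$$
has a circuit of polynomial size, and its product over a period is $E(2^n-1)\cdots E(0)$. By Lemma 6, the network is stable if (7) is false. Otherwise it is unstable and $\gamma_*=\infty$. Since PSPACE is closed under complement, hardness follows.

*Membership.* The samples $e_i[k]$ and the stored differences in (2) form a state of dimension at most $N^2$. The transition matrices have bounded entries in $\frac14\mathbf Z$, are computable in polynomial time from $k$, and have period $T_{\mathcal G}\le N!$. Let $\Psi$ be their product over a period. The network is stable if and only if
$$Z-\Psi'Z\Psi=I \tag{8}$$
has a unique solution and this solution is positive definite. Cramer's rule and Sylvester's criterion reduce this condition to determinants.

Iterated products and determinants of integer matrices lie in uniform $\mathrm{NC}^2$ [13]. They are therefore computable in space $O(\log^2)$ of the input length. We compose a fixed number of such computations, on inputs of length $2^{\mathrm{poly}(N)}$ whose bits are recomputed on demand. This takes polynomial space. ∎

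The next theorem shows that multiplying out the whole period is essentially optimal. Recall that SETH asserts that there is no $\varepsilon>0$ such that, for every $k$, the satisfiability of $k$-CNF formulas in $n$ variables is decidable in time $O(2^{(1-\varepsilon)n})$; see [12].

**Theorem 2.** *Stability of a standard network is decidable in $T_{\mathcal G}\,\mathrm{poly}(N)$ bit operations. Under SETH, it is not decidable in time $T_{\mathcal G}^{1-\varepsilon}\mathrm{poly}(N)$ for any $\varepsilon>0$.*

*Proof.* The entries of $\Psi$ have $O(T_{\mathcal G}\log N)$ bits. Compute $\Psi$ by a balanced product tree, using fast integer multiplication. Checking (8) then takes $\mathrm{poly}(N)$ arithmetic operations on integers with $T_{\mathcal G}\,\mathrm{poly}(N)$ bits. Since $\log T_{\mathcal G}\le N\log N$, the upper bound follows.

Given a $k$-CNF formula $\varphi$ in $n$ variables, apply Lemma 6 to $M(\mu)=1-\varphi(\sigma(\mu))$. Here $\Phi=0$ if $\varphi$ is satisfiable, and $\Phi=1$ otherwise. For fixed $k$, the network has $N=\mathrm{poly}(n)$ and $T_{\mathcal G}\le324T\le2^n\mathrm{poly}(n)$. The faster algorithm would decide satisfiability in time $2^{(1-\varepsilon)n}\mathrm{poly}(n)$ for every $k$, contradicting SETH. ∎

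We turn to performance. Acyclic standard networks are stable by Lemma 1, yet their consensus level cannot be estimated efficiently unless P = NP.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. It is coNP-hard to distinguish acyclic standard networks with $\gamma_*\le2^{N^\varepsilon}$ from those with $\gamma_*\ge2^{N^{1-\varepsilon}}$.*

*Proof.* Given a Boolean formula $\varphi$, apply Lemma 7 to $M(\mu)=\varphi(\sigma(\mu))$, with $B=s^g$ and $g=\lceil3/\varepsilon\rceil$. Then $N=s^{g+1}+1$. By padding $\varphi$, we may assume that $s$ is large.

If $\varphi$ is unsatisfiable, then $\log_2\gamma_*\le O(s\log s)\le s^3\le N^\varepsilon$. If it is satisfiable, then $\log_2\gamma_*\ge s^g-O(\log s)\ge N^{1-\varepsilon}$, because $(g+1)(1-\varepsilon)<g-2$. ∎

To apply these results to sufficient conditions, call a condition *efficient* if it is checked in polynomial time from a certificate of length polynomial in $N$. For a performance condition, the certificate includes the claimed rational level $\gamma$. An example is a system of linear or bilinear matrix inequalities with rational data, generated in polynomial time, together with a rational solution of polynomial length.

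**Corollary 1.** *Unless NP = PSPACE, every efficient sufficient condition for stability fails on infinitely many stable standard networks.*

*Fix $0<\varepsilon<1/2$. Unless NP = coNP, for every efficient sufficient condition for $\gamma_*\le\gamma$ there are infinitely many acyclic standard networks on which it certifies no level $\gamma\le2^{N^{1-\varepsilon}}\gamma_*$.*

*Proof.* If the first assertion failed, stability would be in NP, and Theorem 1 applies. If the second failed, use Theorem 3 with $\varepsilon/2$. For large $N$, a certificate for a level below $2^{N^{1-\varepsilon/2}}$ would exist exactly when $\varphi$ is unsatisfiable. ∎

The last result needs no complexity assumption. The LMIs of [1, 2] involve the schedule only through the delays $\tau_i=p_ih$, and their feasibility is unchanged when the nodes are renumbered.

**Theorem 4.** *There are arbitrarily large acyclic standard networks, with in-degrees at most 162 and $\gamma_*=O(\sqrt N)$, for which a renumbering of the nodes gives $\gamma_*=2^{\Omega(N)}$. On these networks, a sufficient condition that is invariant under renumbering can certify only levels $\gamma=2^{\Omega(N)}$.*

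*Proof.* Take $T=5$, and let $\chi^{(j)}$ be the indicator of $\mu\equiv j\pmod5$. Apply Lemma 7 to the circuits $\chi^{(0)}\chi^{(1)}\equiv0$ and $\chi^{(0)}\chi^{(0)}\not\equiv0$, and let $B$ grow. The block size $s$ is constant. By Lemma 5, the two networks differ only in their numbering. An invariant condition that certifies a level for the first network also certifies it for the second. ∎

## 4 Conclusions

Constant gains keep a Round-Robin observer network simple to implement, but its exact analysis is PSPACE-complete, already for a scalar plant with positive coupling gains. Under standard complexity assumptions, no efficient refinement of the conditions of [1, 2] can become necessary on general graphs, or approximate the consensus level within $2^{N^{1-\varepsilon}}$.

For stability, the cost is governed by the least common multiple of the in-degrees. In particular, Theorem 2 gives an exact polynomial-time test for standard networks on regular graphs or graphs of bounded in-degree. The complexity of choosing the gains, and the case where all nodes have identical gains, are not settled here.

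## References

[1] V. Ugrinovskii and E. Fridman. A Round-Robin protocol for distributed estimation with $H_\infty$ consensus. arXiv:1401.1545, 2014.

[2] V. Ugrinovskii and E. Fridman. A Round-Robin type protocol for distributed estimation with $H_\infty$ consensus. *Systems & Control Letters*, 69, 2014. arXiv:1405.1879.

[3] K. Liu, E. Fridman, and L. Hetel. Stability and $L_2$-gain analysis of networked control systems under Round-Robin scheduling: a time-delay approach. *Systems & Control Letters*, 61, 2012.

[4] S. Wang, Z. Shu, and T. Chen. Distributed time- and event-triggered observers for linear systems: non-pathological sampling and inter-event dynamics. arXiv:2105.02200, 2021.

[5] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Mathematics of Control, Signals, and Systems*, 10, 1997.

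[6] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167, 2012.

[7] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[8] J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science*, 2, 1991.

[9] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

[10] W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65, 2002.

[11] S. Göller and M. Lohrey. Branching-time model checking of one-counter processes. In *Proc. STACS*, 2010.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

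[13] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64, 1985.
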